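# Fully Dynamic Online Selection with Subadditive Rewards through the Power of Two Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

In *fully dynamic* online selection, a selected element uses capacity only during its activity time. We ask whether contention resolution survives this change when elements arrive in batches and each batch has a *subadditive* reward. Concretely, tasks arrive online and each borrows a subset of $m$ resources. If resources are never returned, the configuration LP can be rounded with constant loss. The same holds if resources are returned and rewards are XOS. We show that returns and subadditivity together cost a factor $\Theta(\sqrt{\log\log m})$. We give a polynomial-time online contention resolution scheme with this loss. We then prove a matching integrality gap, which applies even to offline algorithms on deterministic instances.

## 1 Introduction

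Suppose that a platform hands each suspicious transaction to a *team* of reviewers, who rejoin the pool when they finish. Skills overlap, so two teams put together are worth at most the sum of their values. The platform knows the statistics of future tasks, and computes a fractional staffing plan that overbooks no reviewer on average. How much of this plan's value can it collect without ever overbooking anyone?

Avadhanula et al. (2023) introduced *fully dynamic online selection* to model reviewing problems of this kind. Their theme is that online contention resolution schemes (OCRSs) carry over without loss from the standard setting, where selections are permanent, to the *temporal* one, where selections expire. In particular, they obtain ratio $1/2$ when each task needs one reviewer. Their guarantees concern the probability of selecting each individual element. For subadditive rewards this is too weak, since a random team can contain every reviewer with probability $1/2$ and still be nearly worthless.

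In the standard setting, subadditive rewards nevertheless cost only a constant, both offline (Feige 2009) and online (Correa and Cristi 2023). These algorithms let the treatment of a task depend on the tasks that follow it, or on their distributions. In the temporal setting, a long task overlaps many generations of short ones, and one decision has to suit them all. To our knowledge, it has not been asked whether the constant survives. We show that it does not, and we determine the loss.

### 1.1 Our Contributions

Let $m$ be the number of resources.

**Result 1: a temporal OCRS for subadditive rewards.** We give a polynomial-time scheme in which every task keeps, in expectation, an $\Omega(1/\sqrt{\log\log m})$ fraction of the value of the set it requests (Theorem 1). The guarantee holds for all subadditive functions at once, for any number of tasks, and for random resource-dependent activity times. It yields a prophet inequality with the same ratio. Applying known temporal schemes to an XOS approximation of the rewards gives only $\Omega(1/\log m)$.

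**Result 2: a matching impossibility.** The temporal configuration LP has integrality gap $\Omega(\sqrt{\log\log m})$ (Theorem 2), against at most $2$ in the standard setting. Hence no reduction from standard to temporal schemes can preserve subadditive guarantees up to a constant, even though the constraint is only a partition matroid.

### 1.2 Related Work

Contention resolution is due to Chekuri, Vondrák, and Zenklusen (2011), its online form to Feldman, Svensson, and Zenklusen (2016), and its batched form to Ezra et al. (2020). Reusable resources are treated by Dickerson et al. (2018), Avadhanula et al. (2023), and Aminian, Niazadeh, and Nuti (2026). These works do not cover subadditive rewards.

For subadditive rewards without returns, Feige (2009) rounds the configuration LP with loss $2$. Dütting, Kesselheim, and Lucier (2020) proved an $O(\log\log m)$ prophet inequality, and Correa and Cristi (2023) a constant one. Recent work makes the constant efficient, starting from the ex-ante LP (arXiv:2612.11643), and obtains a constant from one sample (Chawla and Dang 2026).

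Our algorithm borrows from Feige and from Correa and Cristi the idea of splitting a set between two exchangeable runs. Its load analysis is the layered induction for two-choice allocation (Azar et al. 1999), which Cole et al. (1998) studied with deletions. These ideas alone would give ratio $\Omega(1/\log\log m)$. The square root comes from comparing *groups* of runs.

Our lower bound uses the minimax link between oblivious rounding and integrality gaps (Feige, Feldman, and Talgam-Cohen 2016). It unfolds an online game into an offline instance, as Krawczyk and Walczak (2017) do for coloring. Its core is related to Vöcking's (2003) lower bound for multiple-choice allocation. In our case the algorithm may redesign the choices after seeing past requests, which calls for a different argument.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is in base two. The set of resources is $U$, with $|U|=m\ge4$.

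**Definition 1 (Rewards).** A *reward* is a monotone function $f:2^U\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. It is *subadditive* if $f(A\cup B)\le f(A)+f(B)$ for all $A,B$, and *XOS* if it is a maximum of nonnegative additive functions.

**Example 1** (see Bhawalkar and Roughgarden 2011). Let $U=\mathbb F_2^r\setminus\{0\}$ and $H_y=\{u:\langle u,y\rangle=1\}$. Let $f(S)$ be the least number of sets $H_y$ that cover $S$. Then $f$ is subadditive and $f(U)=r$. For uniform $y$, the set $H_y$ contains each resource with probability $1/2$, yet $f(H_y)\le1$.

Independent sampling behaves better. Let $f^{(k)}(T)$ be the expected value of $f$ on a random subset of $T$ that keeps each element independently with probability $1/k$.

**Lemma 1.** *Let $f$ be subadditive and $T_1,\dots,T_q\subseteq R$. If each $u\in R$ lies in at least $k$ of these sets, then $\sum_i f^{(k)}(T_i)\ge f(R)$.*

*Proof.* Let each $u\in R$ independently pick a uniform index $i$ with $u\in T_i$, and let $T_i'$ be the set of elements that pick $i$. Subadditivity gives $\sum_i f(T_i')\ge f(R)$. The set $T_i'$ keeps the elements of $T_i$ independently, each with probability at most $1/k$. By monotonicity, $\mathbb E f(T_i')\le f^{(k)}(T_i)$. ∎

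## 3 Fully Dynamic Online Selection with Subadditive Rewards

Task $v\in[n]$ arrives at time $v$ and reveals its type $z_v=(f_v,\mathbf d_v)$, which consists of a subadditive reward and integer activity times $d_{uv}\ge0$. Types are independent, with known finitely supported distributions. The algorithm irrevocably assigns to $v$ a set $S_v$ of free resources and earns $f_v(S_v)$. Each $u\in S_v$ is then busy at times $v,\dots,v+d_{uv}$. The standard setting is the case $d_{uv}=n$.

**Definition 2 (Requests).** A *request* of task $v$ is a random pair $(R_v,\mathbf d_v)$ with $R_v\subseteq U$. Independent requests are *ex-ante feasible* if

$$\sum_{v\le t}\Pr[u\in R_v,\ v+d_{uv}\ge t]\le1\qquad\text{for all }u\in U,\ t\in[n].\tag{1}$$

For deterministic activity times, (1) describes the temporal packing polytope of a partition matroid in the sense of Avadhanula et al. (2023), because interval matrices are totally unimodular.

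**Fractional LP formulation.** The *temporal configuration LP* has variables $x_{v,z,R}=\Pr[z_v=z,\ R_v=R]\ge0$. It maximizes $\sum_v\mathbb E f_v(R_v)$ subject to (1) and to $\sum_Rx_{v,z,R}=\Pr[z_v=z]$. Its value, denoted LP, is at least the expected offline optimum, whose marginals satisfy these constraints. Separating its dual amounts to demand queries, so it can be solved in polynomial time given demand oracles and explicit supports.

**Definition 3 (Selectability).** A *temporal OCRS* receives ex-ante feasible requests online and assigns to each task a set $S_v\subseteq R_v$ of free resources. It is *$c$-selectable* for a class of rewards if

$$\mathbb E\big[f(S_v)\mid (R_v,\mathbf d_v)=(R,\mathbf d)\big]\ge c\,f(R)$$

for every task $v$, every possible request $(R,\mathbf d)$, and every $f$ in the class.

**Observation 1.** A temporal OCRS that is $c$-selectable for subadditive rewards gives an online algorithm with expected reward at least $c\cdot\mathrm{LP}$. On seeing $z_v$, draw $R_v$ from the optimal LP solution conditioned on $z_v$, and pass the request to the scheme. Given the request, $S_v$ is independent of $f_v$.

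**Example 2.** Following the matching algorithm of Avadhanula et al. (2023), assign each free $u\in R_v$ with probability $1/(2\Pr[u\text{ is free at time }v])$. By induction and (1), each resource is free with probability at least $1/2$, and each requested resource is assigned with probability exactly $1/2$. This scheme is $1/2$-selectable for XOS rewards. By Example 1, such a marginal guarantee does not suffice for subadditive ones.

## 4 OCRS for Subadditive Rewards

Set

$$k=18+\big\lceil\sqrt{\log\log m}\,\big\rceil,\qquad N=\big\lceil27km\ln(12knm^2)\big\rceil .$$

The scheme simulates $N$ *groups*, each made of $3k$ *copies* of the system. Every copy has $k$ *slots* for each resource, and is *full* on $u$ when all its slots for $u$ are occupied. The *load* $\Lambda_j(u)$ is the number of occupied slots for $u$ in group $j$. The real system is hidden in a random copy, where each real resource corresponds to a random slot.

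A copy takes a resource only if its group is no more loaded than a random rival group. This keeps loads below $O(k)+\log\log m$ in most groups. On the other hand, filling more than a third of a group's copies requires load above $k^2$. This is why $k\approx\sqrt{\log\log m}$ suffices.

> **Algorithm 1: Two-Choice Temporal OCRS**
>
> Draw a copy $(j^*,i^*)\in[N]\times[3k]$ and slots $\sigma_u\in[k]$ for $u\in U$, uniformly and independently.
>
> When task $v$ arrives:
>
> 1. Release all expired slots.
> 2. Give the true request to copy $(j^*,i^*)$, and an independent sample from the same distribution to every other copy.
> 3.Ror rounds $i=1,\dots,3k$:
>    - At the start of the round, define $O^i_{j,j'}=\{u:\Lambda_j(u)\le\Lambda_{j'}(u)\text{ and copy }(j,i)\text{ is not full on }u\}$.
>    - Each group $j$ draws an independent uniform rival $j'\in[N]$.
>    - If copy $(j,i)$ has request $(R,\mathbf d)$, then for each $u\in R\cap O^i_{j,j'}$ it occupies its first free slot for $u$ through time $v+d_u$.
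> 4. Output the set $S_v$ of resources $u$ for which copy $(j^*,i^*)$ has just occupied slot $\sigma_u$.

Call group $j$ *light* for task $v$ if, after step 1, $\Lambda_j(u)\le k^2$ for all $u$. Appendix A proves the following.

**Lemma 2.** *For every task, two independent uniformly random groups are both light with probability at least $1/2$.*

**Theorem 1.** *Algorithm 1 is a temporal OCRS that is $\frac1{12k}$-selectable for subadditive rewards. Given sampling access to the requests, it runs in time polynomial in $m$ and $n$.*

*Proof.* The running time is immediate.

**Feasibility.** Resource $u$ is busy exactly when slot $\sigma_u$ of copy $(j^*,i^*)$ is occupied, and only free slots are taken.

**Selectability.** All copies receive independent, identically distributed requests. Hence the simulation is independent of $(j^*,i^*)$ and of $(\sigma_u)_u$.

Fix $v$, $(R,\mathbf d)$ and $f$. Condition on $(j^*,i^*)=(j,i)$ and on the rival $j'$ of this copy. The state at the start of round $i$ is independent of this copy's request for $v$, so conditioning on that request does not change its law. Given the state, $S_v$ keeps each element of $R\cap O^i_{j,j'}$ independently with probability $1/k$. Averaging over $i,j,j'$ and symmetrizing in $j,j'$ gives

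$$\mathbb E[f(S_v)\mid (R,\mathbf d)]=\frac1{6k}\,\mathbb E\sum_{i=1}^{3k}\Big(f^{(k)}(R\cap O^i_{j,j'})+f^{(k)}(R\cap O^i_{j',j})\Big).\tag{2}$$

On the right, $j$ and $j'$ are uniform and the simulation is unconditioned.

Suppose that $j$ and $j'$ are light, and fix $u\in R$. After step 1, each of the two groups has at most $k$ copies that are full on $u$. A copy with index $i$ does not change before round $i$. So for at least $k$ indices $i$, neither $(j,i)$ nor $(j',i)$ is full on $u$ at the start of round $i$.

For each such $i$, one of the two loads is at most the other, so $u\in O^i_{j,j'}\cup O^i_{j',j}$. By Lemma 1, the sum in (2) is at least $f(R)$. Lemma 2 completes the proof. ∎

## 5 Limits of Rounding under Temporal Constraints

**Theorem 2.** *For every integer $K\ge2$ and every $m\ge2^{2^{21K^2}}$, there is an instance with $m$ resources in which every feasible allocation has reward at most $\frac4K\,\mathrm{LP}$. Its rewards are subadditive and deterministic. Its activity times are deterministic and do not depend on the resource.*

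Together with Observation 1, the two theorems answer our question.

**Corollary 1.** *For subadditive rewards on $m$ resources, the optimal selectability of a temporal OCRS is $\Theta(1/\sqrt{\log\log m})$. The worst-case integrality gap of the temporal configuration LP is $\Theta(\sqrt{\log\log m})$.*

### 5.1 The Instance

Let $L=2^{2^{18K^2}}$, so that $m\ge L^{200K^3}$. A *scenario* is a sequence $s=(s_1,\dots,s_L)$ of maps $s_t:U\to[L]$. Prefixes of scenarios form a tree, and each nonempty prefix $v=(s_1,\dots,s_t)$ is a task of *level* $t$.

Tasks arrive in depth-first preorder, and the activity time of a task is its number of proper descendants. An allocation is therefore feasible exactly when its sets are pairwise disjoint along every root-to-leaf path.

Task $v=(s_1,\dots,s_t)$ has weight $w_v=L^{-1}L^{-mt}$, so the weights sum to one. It has $L$ options $R_{v,\theta}=s_t^{-1}(\theta)$, for $\theta\in[L]$, and its reward has the form

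$$f_v(S)=w_v\max_{\theta\in[L]}f_{v,\theta}(S\cap R_{v,\theta}).$$

Each $f_{v,\theta}$ is a subadditive reward on $R_{v,\theta}$, with $f_{v,\theta}(R_{v,\theta})=1$ whenever $R_{v,\theta}\neq\emptyset$. Then $f_v$ is subadditive. The families $(f_{v,\theta})$ with these properties form a polytope $\mathcal V$.

Let each task request a uniform option. At most $L$ tasks are active at once, so (1) holds. Thus, for every family in $\mathcal V$,

$$\mathrm{LP}\ge1-(1-1/L)^m\ge1/2.\tag{3}$$

### 5.2 From Rewards to Covers

A *plan* $\omega$ gives each task a *label* $\theta_v(\omega)\in[L]$ and a set $B_v(\omega)\subseteq R_{v,\theta_v(\omega)}$, in such a way that the sets form a feasible allocation.

Let $\Omega$ be a finite multiset of plans. A *cell system* partitions $\Omega$, separately for each task $v$, into *cells* of $K$ plans that share a label at $v$. A cell with label $\theta$ is *covering* if the sets $B_v(\omega)$ of its members have union $R_{v,\theta}$.

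**Lemma 3.** *In every cell system, let $q$ be the probability that a uniform $\omega\in\Omega$ lies in a covering cell of a task drawn according to $w$. Then $q<1/K$.*

*Proof of Theorem 2.* For $f\in\mathcal V$, let

$$\mathrm{val}(f,\omega)=\sum_vw_vf_{v,\theta_v(\omega)}(B_v(\omega)).$$

The optimal reward is $\max_\omega\mathrm{val}(f,\omega)$. By (3), it suffices to find $f$ for which this is at most $2/K$.

Since val is linear in $f$, the minimax theorem reduces this to finding, for each distribution over plans, some $f\in\mathcal V$ with expected value at most $2/K$. By continuity, we may assume that the distribution is uniform on a multiset $\Omega$ whose multiplicities are divisible by $K$.

Fix $v$ and $\theta$. From the plans with label $\theta$ at $v$, remove covering cells for as long as possible, and call the other plans *leftover*. Their number is divisible by $K$, so we can split them arbitrarily into cells. Define

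$$f_{v,\theta}(B)=\tfrac1K\min\{K,\ \text{least number of leftover sets }B_v(\omega)\text{ covering }B\},$$

where the least number is $\infty$ if there is no cover. This function is monotone and subadditive. If $R_{v,\theta}\ne\emptyset$, no $K$ or fewer leftover sets cover it, so its value is $1$. Hence $f\in\mathcal V$.

Leftover plans have value at most $1/K$, and the others at most $1$. By Lemma 3, the expected value is at most $1/K+q<2/K$. ∎

### 5.3 Covering Cells Are Rare

It remains to prove Lemma 3. Fix a cell system. From now on, $\mathbb E$ averages over independent uniform choices of a scenario $s$, a resource $u$, a level $t$ and a plan $\omega\in\Omega$. The task $(s_1,\dots,s_t)$ is then distributed according to $w$.

We write $\theta_t(\omega)$, $B_t(\omega)$ and $C_t(\omega)$ for the label, set and cell of $\omega$ at that task. Suppressing $s$ and $u$, define

$$\chi(t,\omega)=\mathbf 1\{s_t(u)=\theta_t(\omega)\},\qquad b(t,\omega)=\mathbf 1\{u\in B_t(\omega)\},\qquad a_\tau(\omega)=\sum_{t\le\tau}b(t,\omega).$$

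Feasibility gives $a_\tau\in\{0,1\}$. For a fixed plan, $a_\tau$ depends on $s$ only through $s_1,\dots,s_\tau$.

The idea is to find weightings under which the average of $a_\tau$ keeps rising. Consider a cell in which $u$ is often taken, and one of its members. That member typically lies in a similar cell at an earlier level. If the earlier cell requests $u$, one of its $K$ members must take it. The average over the later cell then rises by $1/K^2$, and this cannot be repeated more than $O(K^2)$ times.

Later cells may depend on earlier requests. We therefore use weightings that come from small families.

**Definition 4 (Tests).** A function $F(s,u,y)\in[0,1]$, where $y$ stands for any further arguments, is *$(\tau,\kappa)$-simple* if there is a family of at most $e^\kappa$ functions $[L]^\tau\to[0,1]$ with the following property. For each $(s,y)$, some member $\phi$ satisfies

$$F(s,u,y)=\phi(s_1(u),\dots,s_\tau(u))\qquad\text{for all }u.$$

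A *$(\tau,\kappa)$-test* is a $(\tau,\kappa)$-simple function $g(s,u,t,\omega)$ that is constant as $\omega$ ranges over a cell of level $t$, vanishes on non-covering cells, and vanishes for $t\le\tau$. Its *mass* is $\mathbb Eg$ and its *occupancy* is $\mathbb E[ga_\tau]/\mathbb Eg$.

**Lemma 4.** *Fix $t$. Let $F(s,u)$ be $(\tau,\kappa)$-simple with $\tau<t$ and $\kappa\le L^{199K^3}$. Let $c(s,u)\in[-2,2]$ depend on $s$ only through $s_1,\dots,s_{t-1}$, and let $\theta(s)\in[L]$ be arbitrary. Then*

$$\Big|\mathbb E_{s,u}\big[Fc\,(L\,\mathbf 1\{s_t(u)=\theta(s)\}-1)\big]\Big|\le1/L.$$

*Proof.* Condition on $s_1,\dots,s_{t-1}$. For a fixed member $\phi$ and a fixed $\theta$, the average over $u$ is an average of $m$ independent centered variables bounded by $2L$ in absolute value. There are at most $Le^\kappa$ pairs $(\phi,\theta)$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the largest absolute average has expectation at most

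$$2L\sqrt{2(\kappa+\ln 2L)/m}\le4L^{1-K^3/2}\le1/L.\qquad∎$$

The next lemma is the main step, and is proved in Appendix B. Let $p_0=(64K)^{-2}$.

**Lemma 5.** *Let $g$ be a $(\tau,\kappa)$-test with $1\le\kappa\le L^{198K^3}$, mass $p\in[L^{-1/4},p_0]$ and occupancy $\ell$. Then for some $\tau'$ there is a $(\tau',L^3\kappa)$-test $g'\le g$ that has either*

- *(a) mass at least $p/2$ and occupancy at least $\ell+\frac1{64K^3}$, or*
- *(b) mass at least $p^{12}$ and occupancy at least $\ell+\frac1{4K^2}$.*

*Proof of Lemma 3.* Suppose that $q\ge1/K$. The indicator of the covering cells, multiplied by $p_0/q$, is a $(0,1)$-test of mass $p_0$. Apply Lemma 5 repeatedly.

Occupancies lie in $[0,1]$. So at any point there have been at most $64K^3$ steps of type (a) and at most $4K^2$ of type (b), which is at most $66K^3$ in total. The current test therefore has $\kappa\le L^{198K^3}$, and its mass $p\le p_0$ satisfies

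$$\log\frac1p\le12^{4K^2}\Big(\log\frac1{p_0}+64K^3\Big)\le2^{17K^2}\le\frac14\log L.$$

Thus Lemma 5 always applies again, contradicting the bound on the number of steps. ∎

**Remark 1.** Algorithm 1 consults the distribution of a request only when that request arrives. Among schemes with this property, it is optimal up to a constant even in the standard setting. Any such scheme can be run down the tree of Section 5.1, with each child continuing from a copy of its parent's state. If the scheme is $c$-selectable, this yields a feasible allocation of expected reward at least $c/2$. Hence $c\le4/K$.

## 6 Conclusion and Future Work

For reusable resources, expiry leaves the constant for XOS rewards intact, but raises the rounding loss for subadditive rewards to $\Theta(\sqrt{\log\log m})$.

Our lower bound concerns the LP benchmark, which is the one relevant to contention resolution. It does not rule out a constant ratio against the expected offline optimum, and we leave that question open. Our instance also has exponentially many tasks in $m$, and we have not determined the optimal loss as a function of the number of tasks alone.

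## A Omitted Proofs from Section 4

*Proof of Lemma 2.* We use the following tail bound. Let $\xi_1,\xi_2,\dots$ be indicators whose conditional probabilities $\pi_i$, given the past, always sum to at most $\mu$. Then

$$\Pr\Big[\sum_i\xi_i\ge3\mu\Big]\le e^{-\mu}.\tag{4}$$

This follows from Markov's inequality for the supermartingale $\exp\big(\sum_i(\xi_i-(e-1)\pi_i)\big)$.

Put

$$\beta_r=\frac1{9k}\max\{2^{-2^r},1/m\},$$

so that $9k\beta_r^2\le\beta_{r+1}$. Let $\mathcal E_r$ be the event that, at the start of every round and for every resource, at most $\beta_rN$ groups have load at least $18k+r$. There are $3knm$ pairs of a round and a resource, and the choice of $N$ gives

$$3knm\,e^{-\beta_rN/3}\le\frac1{4m}.\tag{5}$$

**Base case.** Fix $u$ and a round of task $t$. The load $\Lambda_j(u)$ is at most the number of requests in group $j$, for tasks up to $t$, that contain $u$ and last through time $t$. By (1), this is a sum of independent indicators with mean at most $3k$. It reaches $18k$ with probability at most

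$$\frac{(3k)^{18k}}{(18k)!}\le(e/6)^{18k}\le\beta_0/3.$$

These sums are independent across groups. By (4) and (5), $\Pr[\neg\mathcal E_0]\le1/(4m)$.

**Inductive step.** Let $h=18k+r$, and again fix $u$ and a round of task $t$. For each earlier round and each group $j$, let $\xi$ indicate that all of the following hold:

- at the start of that round, at most $\beta_rN$ groups have load at least $h$ on $u$;
- both $j$ and its rival in that round are among these groups;
- the request that $j$ handles in that round contains $u$ and lasts through time $t$.

Each request may be revealed in the round in which it is handled, and it is independent of the state and of the rival. By (1), the conditional probabilities sum to at most $3k\cdot\beta_rN\cdot\beta_r\le\beta_{r+1}N/3$.

Suppose that a group now has load at least $h+1$. When the most recent of its occupied slots was taken, its load was at least $h$, and so was its rival's. On $\mathcal E_r$, the number of such groups is therefore at most $\sum\xi$. By (4) and (5), $\Pr[\mathcal E_r\setminus\mathcal E_{r+1}]\le1/(4m)$.

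**Conclusion.** Let $r=\lceil\log\log m\rceil$. Then $r+1\le m$, so $\Pr[\mathcal E_r]\ge3/4$. Also $18k+r\le k^2$ and $\beta_r=1/(9km)$. On $\mathcal E_r$, at most a $1/(9k)$ fraction of the groups fail to be light. The probability in the lemma is at least $\frac34\big(1-\frac2{9k}\big)\ge\frac12$. ∎

## B Omitted Proofs from Section 5

*Proof of Lemma 5.* Let $\gamma=1/K^2$. The assumptions give $\gamma\ge4096p$, $8K\le1/p$ and $1/L\le p^4$.

We repeatedly use the following consequence of the cells partitioning $\Omega$. If $G$ is constant on the cells of level $t$, then for any $H$,

$$\mathbb E_{\omega'}\Big[G(\omega')\,\frac1K\sum_{\omega\in C_t(\omega')}H(\omega)\Big]=\mathbb E_\omega[G(\omega)H(\omega)].\tag{6}$$

**Discarding late cells.** Split $[L]$ into $Q$ equal intervals, called blocks, where $Q$ is the power of two in $(p^{-2}/2,\,p^{-2}]$. Let $\bar t$ be the last level in the block of $t$. Define

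$$D(\omega)=\frac1L\sum_{t'}g(t',\omega),\qquad D(t,\omega)=\frac1L\sum_{t'>\bar t}g(t',\omega).$$

Call $(t,\omega)$ *late* if $D(t,\omega)<(D(\omega)+p)/(8K)$.

For fixed $s,u,\omega$, the late levels form a final run of blocks. The first of these blocks contributes at most $1/Q$ to $\frac1L\sum_{t\text{ late}}g(t,\omega)$. The others together contribute less than $(D(\omega)+p)/(8K)$. Since $\mathbb ED(\omega)=p$ and $1/Q\le p/(4K)$, we get

$$\mathbb E[g\,\mathbf 1\{\text{late}\}]\le\frac p{2K}.$$

Let $\hat g(t,\omega)=g(t,\omega)$ if no member of $C_t(\omega)$ is late at level $t$, and let $\hat g(t,\omega)=0$ otherwise. This function is constant on cells. A union bound over the $K$ members and (6) give

$$\hat p:=\mathbb E\hat g\ge p/2.$$

Put $r(t,\omega)=\hat g(t,\omega)/D(t,\omega)$, with $r=0$ where $\hat g=0$. Then $r$ vanishes for $t\le\tau$. By the definition of lateness,

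$$r(t,\omega)\le\frac{8K}p\le p^{-2},\qquad\frac1L\sum_tr(t,\omega)\le8K.\tag{7}$$

**Reweighting.** Define $\psi$, and $\psi_I$ for each block $I$, by

$$\psi(t',\omega')=\frac1K\sum_{\omega\in C_{t'}(\omega')}\ \frac1L\sum_{t:\,\bar t<t'}r(t,\omega),$$

$$\psi_I(t',\omega')=\frac{\mathbf 1\{t'>\max I\}}K\sum_{\omega\in C_{t'}(\omega')}\ \sum_{t\in I}r(t,\omega)\chi(t,\omega).$$

Both are constant on cells. The sum $\Psi=\sum_I\psi_I$ is obtained from $\psi$ by multiplying each $r(t,\omega)$ by $L\chi(t,\omega)$. By (7), $0\le\psi\le8K$. By (6) and an exchange of the sums over $t$ and $t'$,

$$\mathbb E[g\psi]=\mathbb E[r(t,\omega)D(t,\omega)]=\hat p.\tag{8}$$

Our candidates for $g'$ are

$$g_\circ=g\Big(1-\frac\psi{16K}\Big)\quad\text{with }\tau'=\tau,\qquad\qquad g_I=g\min\{p^8\psi_I,1\}\quad\text{with }\tau'=\max I>\tau.$$

**The candidates are tests.** Only simplicity needs checking. The values $\hat g(t,\omega)$ and $r(t,\omega)$ are computed, by a formula depending only on $t$, from the $KL$ values of $g$ on $[L]\times C_t(\omega)$, where we list $\omega$ first.

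Hence a candidate's value at $(t',\omega')$ is computed from at most $(KL)^2$ values of $g$ and from $s_1(u),\dots,s_{\tau'}(u)$. The formula depends only on $t'$ and on the $KL$ labels of the members of $C_{t'}(\omega')$. Neither these labels nor the arguments $(t,\omega)$ at which $g$ is evaluated depend on $u$. A family of size

$$L^{KL+1}e^{(KL)^2\kappa}\le e^{L^3\kappa}$$

therefore suffices. The same count shows that $\hat g(t,\omega)$ and $p^2g(t',\omega')r(t,\omega)$ are $(\tau,L^3\kappa)$-simple. Lemma 4 applies to them, since $L^3\kappa\le L^{199K^3}$.

**Case 1: $\mathbb E[g\psi(a_\tau-\ell)]\le-\gamma\hat p/2$.** We have $g/2\le g_\circ\le g$ and $\mathbb E[g(a_\tau-\ell)]=0$. Therefore

$$\mathbb E[g_\circ(a_\tau-\ell)]\ge\frac{\gamma\hat p}{32K}\ge\frac p{64K^3}\ge\frac{\mathbb Eg_\circ}{64K^3},$$

and $g_\circ$ satisfies (a).

**Case 2: $\mathbb E[g\psi(a_\tau-\ell)]>-\gamma\hat p/2$.** Let $\lambda=\ell+\gamma/4$. By (8),

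$$\mathbb E[g\psi(a_\tau-\lambda)]\ge-\tfrac34\gamma\hat p.$$

We first replace $\psi$ by $\Psi$. Fix $\omega'$, $t'$, a level $t>\tau$ and a position in $[K]$. Let $\omega$ be the member of $C_{t'}(\omega')$ in that position, which may depend on $s$. Apply Lemma 4 with

$$F=p^2g(t',\omega')r(t,\omega),\qquad c=a_\tau(\omega')-\lambda,\qquad\theta=\theta_t(\omega).$$

This is allowed because $\omega'$ is a fixed plan, so $c$ depends on $s$ only through $s_1,\dots,s_\tau$. Averaging over the fixed quantities gives

$$\mathbb E[g\Psi(a_\tau-\lambda)]\ge-\tfrac34\gamma\hat p-\frac{p^{-2}}L\ge-\tfrac34\gamma\hat p-p^2.\tag{9}$$

Next we count new occupancy. Every nonzero term $(t,\omega)$ of $\psi_I(t',\omega')$ has $\tau<t\le\max I$, so

$$a_{\max I}(\omega')\ge a_\tau(\omega')+\mathbf 1\{\omega=\omega'\}\,b(t,\omega').$$

Keeping only the terms with $\omega=\omega'$ and summing over $t'$ as in (8), we obtain

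$$\sum_I\mathbb E[g\psi_I(a_{\max I}-a_\tau)]\ \ge\ \frac LK\,\mathbb E[\hat g\chi b]\ \ge\ \gamma L\,\mathbb E[\hat g\chi]\ \ge\ \gamma\hat p-p^2.\tag{10}$$

For the second inequality, note that $\hat g\chi$ is constant on cells. Where it is positive, the cell is covering and $u$ lies in its option, so at least one of its $K$ members has $b=1$. The third inequality is Lemma 4 with $F=\hat g$ and $c=1$.

Adding (9) and (10) gives

$$\sum_I\mathbb E[g\psi_I(a_{\max I}-\lambda)]\ge\frac{\gamma p}8-2p^2\ge500p^2.$$

There are at most $p^{-2}$ blocks. So some block $I$, necessarily with $\max I>\tau$, satisfies

$$\mathbb E[g\psi_I(a_{\max I}-\lambda)]\ge500p^4.\tag{11}$$

It remains to truncate $\psi_I$. Fix a plan $\omega$ and let $X(\omega)=\sum_t\chi(t,\omega)$. Lemma 4 with $F=c=1$ gives $\mathbb E_{s,u}\chi(t,\omega)\le2/L$. For $t_1<t_2$, the same lemma with $F=1$ and $c=\chi(t_1,\omega)$ gives $\mathbb E_{s,u}[\chi(t_1,\omega)\chi(t_2,\omega)]\le3/L^2$. Hence $\mathbb EX^2\le5$.

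By (7), Jensen's inequality and (6), we have $\mathbb E\psi_I^2\le5p^{-4}$. Thus

$$\mathbb E\big[(\psi_I-p^{-8})^+\big]\le p^8\,\mathbb E\psi_I^2\le5p^4.$$

Since $g\le1$ and $|a_{\max I}-\lambda|\le2$, inequality (11) yields

$$\mathbb E[g_I(a_{\max I}-\lambda)]\ge p^8(500p^4-10p^4)\ge p^{12}.$$

So $g_I$ has occupancy at least $\lambda$. Since $a_{\max I}-\lambda\le1$, its mass is at least $p^{12}$. This is (b). ∎
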